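# On a direct proof of the sequential optimality condition for pointwise approximations of discontinuous functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider the minimization of a possibly discontinuous function subject to continuously differentiable constraints. Birgin, Krejić, and Martínez showed that, if continuously differentiable functions over-estimate the objective and converge to it pointwise on the feasible set, then every local minimizer is a limit of approximate KKT points of the approximating problems. A shorter, self-contained proof will be given. It uses one minimization over a fixed ball for each approximation and no optimality theorem for constrained problems. The conclusion will be obtained along the whole sequence of approximations, instead of a subsequence.

**Keywords** Discontinuous functions · Pointwise approximations · Sequential optimality conditions · Penalty functions

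## 1 Introduction

Fixed charges and jumps in investment costs lead to optimization models with discontinuous objectives [12]. A natural way of handling them is to minimize smooth approximations of the objective [4,13]. One then needs to know whether the test used to stop this process is satisfied near true minimizers.

We deal with the problem

$$\text{Minimize } f(x) \text{ subject to } x\in\Omega, \tag{1}$$

where $f:\mathbb{R}^n\to\mathbb{R}$ is arbitrary and $\Omega$ is defined by smooth equalities and inequalities. Birgin, Krejić, and Martínez [2] replace $f$ with smooth functions $f_k$ and stop at an Approximate KKT (AKKT) point of $f_k$, with $k$ large. Their main result [2, Theorem 3.2] justifies this test. If $f_k\ge f$ and $f_k\to f$ pointwise on $\Omega$, the test is satisfied, for any tolerance, arbitrarily close to every local minimizer of (1).

The proof in [2], the only one of which we are aware, has two stages. The first uses shrinking balls and a subsequence of the $f_k$ to construct local minimizers of regularized smooth constrained problems. The second applies to each of these minimizers the theorem of Andreani, Haeser, and Martínez [1], according to which local minimizers of smooth problems satisfy AKKT. That theorem has its own proof, in which one solves a sequence of penalized problems, extracts a limit point, shows that it is feasible, and identifies it with the given minimizer. The same steps appear in the recent simplified proofs of the multiplier rule [6,7] and in the extension to locally Lipschitz objectives [11]. Results for lower semicontinuous objectives, stated with subgradients instead of the gradients of $f_k$, can be found in [9].

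We replace both stages with a single estimate. The penalty parameter is chosen before minimizing, in such a way that the penalized $f_k$ is almost bounded below by the local optimal value of (1) on a whole fixed ball. Convergence of the penalized minimizers then follows from one inequality.

The ingredients are classical. A quadratic penalty with a proximal term was used by McShane [10], who also chose the penalty parameter by compactness, on a sphere and for a fixed smooth objective. Making a function positive on a compact set by adding a large multiple of a penalty is the idea behind the lemma of Finsler [5] and Debreu [3]. Bounding the displacement of a perturbed minimizer by an optimality gap is the device in Hiriart-Urruty's proof [8] of Ekeland's principle. Our contribution is to combine these ideas so that the two stages become one. No result from these works is used in the proof.

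Section 2 contains the theorem and its proof. Section 3 gives two examples, concerning the penalty parameter and the over-estimation hypothesis. Section 4 states the conclusions.

**Notation** We write $\mathbb{N}=\{1,2,\dots\}$. The symbol $\|\cdot\|$ stands for any norm and $\|\cdot\|_2$ for the Euclidean one. The vector $v_+$ has components $\max\{0,v_i\}$. The columns of $\nabla h(x)$ are the gradients of the components of $h$.

## 2 Local minimizers and the stopping criterion

Let $f_k:\mathbb{R}^n\to\mathbb{R}$, $k\in\mathbb{N}$, be given. The assumptions are those of [2], with the same labels.

**Assumption A1** *At every $x\in\Omega$, $f_k(x)$ tends to $f(x)$ as $k\to\infty$.*

**Assumption A2** *The inequality $f_k(x)\ge f(x)$ holds whenever $x\in\Omega$ and $k\in\mathbb{N}$.*

**Assumption A3** *$\Omega=\{x\in\mathbb{R}^n \mid h(x)=0,\ g(x)\le 0\}$, with $h:\mathbb{R}^n\to\mathbb{R}^m$ and $g:\mathbb{R}^n\to\mathbb{R}^p$ continuously differentiable.*

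**Assumption A4** *Each $f_k$ is continuously differentiable on $\mathbb{R}^n$.*

Given $\varepsilon>0$, the stopping criterion of [2] asks for a large index $k$, a point $x^k\in\mathbb{R}^n$, and multipliers $\lambda^k\in\mathbb{R}^m$ and $\mu^k\in\mathbb{R}^p_+$ such that

$$
\begin{aligned}
\|\nabla f_k(x^k)+\nabla h(x^k)\lambda^k+\nabla g(x^k)\mu^k\|&\le\varepsilon,\\
\|h(x^k)\|\le\varepsilon,\qquad \|g(x^k)_+\|&\le\varepsilon,\\
\min\{\mu^k_i,-g_i(x^k)\}&\le\varepsilon \quad (i=1,\dots,p).
\end{aligned}\tag{2}
$$

**Theorem 2.1** *Suppose that Assumptions A1–A4 hold and let $\bar x$ be a local minimizer of (1). Then there are sequences $x^k\to\bar x$, $\{\lambda^k\}\subset\mathbb{R}^m$, and $\{\mu^k\}\subset\mathbb{R}^p_+$ such that, for every $\varepsilon>0$, (2) holds for all sufficiently large $k$.*

*Proof* Let $B$ be a closed Euclidean ball of positive radius, centered at $\bar x$, such that $f\ge f(\bar x)$ on $B\cap\Omega$. Define

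$$P(x)=\|h(x)\|_2^2+\|g(x)_+\|_2^2 .$$

By Assumption A3, $P$ is continuously differentiable, zero on $\Omega$, and positive elsewhere.

For each $k$ there is $\rho_k>0$ such that

$$f_k(x)+\rho_kP(x)>f(\bar x)-1/k\quad\text{for all } x\in B. \tag{3}$$

Indeed, the open sets $U_\rho=\{x \mid f_k(x)+\rho P(x)>f(\bar x)-1/k\}$ grow with $\rho>0$. A feasible $x\in B$ lies in all of them, since $f_k(x)\ge f(x)\ge f(\bar x)$ by Assumption A2. An infeasible $x$ lies in $U_\rho$ for large $\rho$, since $P(x)>0$. Thus these sets cover the compact set $B$, and one of them contains it.

Let $x^k$ be a minimizer on $B$ of the continuously differentiable function

$$F_k(x)=f_k(x)+\rho_kP(x)+\|x-\bar x\|_2^2 .$$

From $F_k(x^k)\le F_k(\bar x)=f_k(\bar x)$ and (3), we get

$$\|x^k-\bar x\|_2^2\le f_k(\bar x)-f_k(x^k)-\rho_kP(x^k)<f_k(\bar x)-f(\bar x)+1/k. \tag{4}$$

So $x^k\to\bar x$, by Assumption A1. Hence, for large $k$, $x^k$ is interior to $B$ and $\nabla F_k(x^k)=0$. With $\lambda^k=2\rho_kh(x^k)$ and $\mu^k=2\rho_kg(x^k)_+$, this equation reads

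$$\nabla f_k(x^k)+\nabla h(x^k)\lambda^k+\nabla g(x^k)\mu^k=2(\bar x-x^k). \tag{5}$$

The right-hand side tends to zero and, by continuity, so do $h(x^k)$ and $g(x^k)_+$. Finally, $\min\{\mu_i^k,-g_i(x^k)\}\le0$, because $\mu^k_i=0$ whenever $g_i(x^k)<0$. Therefore (2) holds for all large $k$. □

**Remarks**

1. Theorem 3.2 of [2], where Assumption A3 is a standing hypothesis, asserts that, for all $\varepsilon>0$ and $k_{\rm big}\in\mathbb{N}$, (2) holds for *some* $k\ge k_{\rm big}$. Theorem 2.1 contains this statement, since it gives (2) for *all* large $k$.

2. Assumption A1 was used only at $\bar x$, and Assumption A2 only on $B\cap\Omega$. Moreover, by (4) and (5), for large $k$ the Euclidean norm of the left-hand side of (5) is less than $2\,(f_k(\bar x)-f(\bar x)+1/k)^{1/2}$.

3. If $f$ is continuously differentiable and $f_k=f$ for all $k$, Theorem 2.1 is the AKKT theorem of [1]. Thus the result invoked in the second stage of [2] is obtained here as a special case. The covering argument for (3) takes the place of its analysis of limit points.

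## 3 Examples

In the smooth case one may simply take $\rho_k=k$, as in [6,7]. The first example shows that, in the construction above, no sequence of penalty parameters fixed independently of the $f_k$ can replace the choice (3).

*Example 3.1* Let $\{\rho_k\}$ be any positive sequence. Take $n=1$, $f=0$, the single constraint $h(x)=x=0$, and $f_k(x)=-(\rho_k+2)x^2$. Assumptions A1–A4 hold and $\bar x=0$. However, $F_k(x)=-x^2$, whose minimizers on $B$ lie on the boundary for every $k$.

The second example shows that Assumption A2, which entered the proof only through (3), cannot be omitted from the theorem.

*Example 3.2* Let $\Omega=\mathbb{R}^2$, with no constraints. Define $f(0)=-1$ and $f(x)=x_1$ for $x\neq0$, so that the origin is a strict local minimizer. Let

$$f_k(x)=x_1-\exp\left(-(kx_1-k^2x_2)^2\right).$$

We have $f_k(0)=-1$, and $|kx_1-k^2x_2|\to\infty$ for every $x\ne0$. So Assumptions A1, A3, and A4 hold. The exponential term is constant along the direction $d=(1,1/k)^T$. Consequently, $\nabla f_k(x)^Td=1$ and

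$$\|\nabla f_k(x)\|_2\ge 1/\|d\|_2\ge 1/\sqrt2\quad\text{for all } x\in\mathbb{R}^2 \text{ and } k\in\mathbb{N}.$$

Thus, with the Euclidean norm and $\varepsilon<1/\sqrt2$, (2) is never satisfied.

## 4 Conclusions

For smooth constraints and smooth over-estimates that converge pointwise on the feasible set, the sequential optimality condition of [2] follows from the lower bound (3) and the comparison (4). The only tools are compactness of a closed ball and the vanishing of the gradient at an interior minimizer. The shrinking balls, the subsequence, and the appeal to the smooth AKKT theorem are all unnecessary. As in [2], the result concerns the existence of points that satisfy the stopping criterion. The proof does not provide a practical rule for computing $\rho_k$.

## References

1. Andreani, R., Haeser, G., Martínez, J.M.: On sequential optimality conditions for smooth constrained optimization. Optimization **60**, 627–641 (2011)
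2. Birgin, E.G., Krejić, N., Martínez, J.M.: On the minimization of possibly discontinuous functions by means of pointwise approximations. Optim. Lett. **11**, 1623–1637 (2017)
3. Debreu, G.: Definite and semidefinite quadratic forms. Econometrica **20**, 295–300 (1952)
4. Ermoliev, Y.M., Norkin, V.I., Wets, R.J.-B.: The minimization of semicontinuous functions: mollifier subgradients. SIAM J. Control Optim. **33**, 149–167 (1995)
5. Finsler, P.: Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen. Comment. Math. Helv. **9**, 188–192 (1937)
6. Haeser, G., Santos, D.O.: A simple proof of existence of Lagrange multipliers. arXiv:2402.05335 (2024)
7. Haeser, G., Santos, D.O.: A 4-steps elementary proof of existence of Lagrange multipliers. Preprint, Optimization Online (2025)
8. Hiriart-Urruty, J.-B.: A short proof of the variational principle for approximate solutions of a minimization problem. Am. Math. Mon. **90**, 206–207 (1983)
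9. Kruger, A.Y., Mehlitz, P.: Optimality conditions, approximate stationarity, and applications – a story beyond Lipschitzness. ESAIM Control Optim. Calc. Var. **28**, 42 (2022)
10. McShane, E.J.: The Lagrange multiplier rule. Am. Math. Mon. **80**, 922–925 (1973)
11. Mehlitz, P.: Asymptotic stationarity and regularity for nonsmooth optimization problems. arXiv:2006.09734 (2020)
12. Turkay, M., Grossmann, I.E.: Disjunctive programming techniques for the optimization of process systems with discontinuous investment costs-multiple size regions. Ind. Eng. Chem. Res. **35**, 2611–2623 (1996)
13. Zang, I.: Discontinuous optimization by smoothing. Math. Oper. Res. **6**, 140–152 (1981)
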